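\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The Pelekis--Ramon inequality\\ from the corners of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be $[0,1]$-valued random variables with an arbitrary joint distribution. Pelekis and Ramon bound the upper tail of their sum in terms of the numbers $\E\left[\prod_{i\in A}X_i\prod_{i\notin A}(1-X_i)\right]$ and a non-negative, increasing, convex function. We prove their theorem, at full strength, by observing that the underlying inequality needs to be checked only at the corners of the cube, where its two sides coincide. The proof uses no auxiliary random variables, no computation of a mean, and no form of Jensen's inequality beyond the definition of convexity. We also deduce their exponential bound and some other known tail estimates.
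\end{abstract}

\section{Prologue, related work and main result}

\subsection{Sums of dependent random variables}

The aim of this note is to simplify the proof of an extension of Hoeffding's inequality to dependent random variables. We first recall the classical statement (\cite{Hoeffding}, Theorem 1). In what follows $[n]=\{1,\ldots,n\}$, sums over $A$ run over the subsets of $[n]$, empty products equal $1$, and
\[ D(q\|p)=q\ln\frac{q}{p}+(1-q)\ln\frac{1-q}{1-p}, \quad \text{for } p,q\in(0,1). \]

\begin{thm}[Hoeffding, 1963]\label{hoeff}
Let $X_1,\ldots,X_n$ be \emph{independent} $[0,1]$-valued random variables whose sum has mean $np$. If $0<np<t<n$, then
\[ \PP\left[\sum_{i=1}^n X_i\geq t\right]\leq e^{-nD(t/n\|p)} . \]
\end{thm}

Pelekis and Ramon \cite{PR} dispense with independence. Their main result, Theorem 1.4 in \cite{PR}, is the source of their bounds for martingale differences, $k$-wise independent variables and dependency graphs. To state it, write $\mathcal{F}$ for the class of increasing convex functions $f:\mathbb{R}\to[0,\infty)$. We understand ``increasing'' in the weak sense, and read a quotient with denominator $f(t)=0$ as $+\infty$.

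\begin{thm}[Pelekis \& Ramon, 2015]\label{main}
Let $X_1,\ldots,X_n$ be $[0,1]$-valued random variables and, for $A\subseteq[n]$, put
\[ Z_A=\prod_{i\in A}X_i\prod_{i\in[n]\setminus A}(1-X_i). \]
Then $\sum_A\E[Z_A]=1$, so there is a random variable $Z$ with
\[ \PP[Z=j]=\sum_{|A|=j}\E[Z_A], \quad \text{for } j=0,1,\ldots,n. \]
Moreover, for every real number $t$,
\[ \PP\left[\sum_{i=1}^n X_i\geq t\right]\leq\inf_{f\in\mathcal{F}}\frac{\E[f(Z)]}{f(t)} . \]
\end{thm}

In \cite{PR} the result is stated for $\sum_i\E[X_i]<t<n$; this restriction plays no part in the proof. We prove Theorem \ref{main} in Section \ref{corners}, which relies on no other result. The following consequence is Theorem 1.5 in \cite{PR}.

\begin{thm}[Pelekis \& Ramon, 2015]\label{expo}
In the setting of Theorem \ref{main}, suppose that $\gamma\in(0,1)$ and $\delta\in(0,1]$ satisfy $\E[Z_A]\leq\gamma^{|A|}\delta^{n-|A|}$ for every $A\subseteq[n]$. Let $n\gamma<t<n$ and put $q=t/n$. Then
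\[ \PP\left[\sum_{i=1}^n X_i\geq t\right]\leq\gamma^t\delta^{n-t}\left(\frac{n-t}{t}\right)^t\left(\frac{n}{n-t}\right)^n
= e^{-n\left\{D(q\|\gamma)-(1-q)\ln\frac{\delta}{1-\gamma}\right\}} . \]
\end{thm}

We derive it in Section \ref{covariance}. Section \ref{applications} treats Theorem \ref{hoeff} and two further known bounds in the same way.

\subsection{Earlier proofs}

For $x\in[0,1]^n$ set $\zeta_A(x)=\prod_{i\in A}x_i\prod_{i\in[n]\setminus A}(1-x_i)$. The substance of Theorem \ref{main} is that, for convex $f$,
\begin{equation}\label{key}
f(x_1+\cdots+x_n)\leq\sum_A f(|A|)\,\zeta_A(x).
\end{equation}
We know of three earlier routes to this inequality.

The first is that of \cite{PR}. There the identities
\begin{equation}\label{identities}
\sum_A\zeta_A(x)=1\qquad\text{and}\qquad\sum_A|A|\,\zeta_A(x)=x_1+\cdots+x_n
\end{equation}
are established by two inductions, and Jensen's inequality is applied with the weights $\zeta_A(x)$.

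The second, and the shortest, is to toss independent coins with biases $x_1,\ldots,x_n$. One identifies $\zeta_A(x)$ as the probability that $A$ is the set of heads, obtains \eqref{identities} from this and linearity of expectation, and again applies Jensen's inequality. These coins are used by Impagliazzo and Kabanets \cite{IK}, by Mulzer and Shenkman \cite{MS}, and elsewhere in \cite{PR}. For a single variable the argument appears in Pelekis, Ramon and Wang \cite{PRW}, Lemma 2.1.

The third is to bound $f$ by a chord in each variable in turn, as Hoeffding \cite{Hoeffding} does for the exponential, and to keep track of the $2^k$ weighted terms present after $k$ steps. Bounds of this form are known as Edmundson--Madansky inequalities; see Madansky \cite{Madansky} for independent variables and Frauendorfer \cite{Frauendorfer} for dependent ones. In particular, \eqref{key} is older than \cite{PR}.

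All three routes \emph{construct} the right-hand side of \eqref{key} as an average, and so must identify the weights of that average. We instead \emph{subtract} it from the left-hand side. We then need to know only that it is affine in each variable and has the correct values on $\{0,1\}^n$, and both facts can be read off its definition. The coins, Jensen's inequality and the second identity in \eqref{identities} drop out, while the first identity becomes a special case of the conclusion. The coin argument is itself only a few lines long, so the gain over it lies in the ingredients removed rather than in length.

The principle we use, that a function convex in each variable is largest at a corner of the cube, is standard. It is familiar in global optimisation (see Meyer and Floudas \cite{MF}), and moving to the better endpoint of a segment is the basic step in the pipage rounding of Ageev and Sviridenko \cite{AS}. Our contribution is only to apply it to the difference of the two sides of \eqref{key}. We have not seen Theorem \ref{main} proved in this way.

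\section{Corners of the cube - Proof of Theorem \ref{main}}\label{corners}

By a \emph{corner} we mean a point of $\{0,1\}^n$.

\begin{lemma}\label{cornerlemma}
Let $f:[0,n]\to\mathbb{R}$ be convex and let $M:[0,1]^n\to\mathbb{R}$ be affine in each variable separately. If $f(x_1+\cdots+x_n)=M(x)$ at every corner, then $f(x_1+\cdots+x_n)\leq M(x)$ on all of $[0,1]^n$.
\end{lemma}

\begin{proof}
The difference $g(x)=f(x_1+\cdots+x_n)-M(x)$ is convex in each variable, and a convex function on $[0,1]$ is largest at $0$ or at $1$. So, starting from any $x$, we can replace $x_1$ by $0$ or $1$ without decreasing $g$, then do the same with $x_2$, and so on. We end at a corner, where $g=0$. Hence $g(x)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $f$ be convex. The function $M(x)=\sum_A f(|A|)\,\zeta_A(x)$ is affine in each variable, because every $\zeta_A$ is. At the corner whose ones occupy the set $B$ we have $\zeta_B=1$ and all other $\zeta_A$ vanish, so $M$ equals $f(|B|)$ there. Thus Lemma \ref{cornerlemma} gives \eqref{key}.

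The constant functions $f=1$ and $f=-1$ in \eqref{key} show that $\sum_A Z_A=1$, whence the non-negative numbers $\E[Z_A]$ add up to $1$. If $f\in\mathcal{F}$ and $S=\sum_i X_i$ then, since $f$ is non-negative and increasing, \eqref{key} yields
\[ f(t)\,\PP[S\geq t]\leq\E[f(S)]\leq\sum_A f(|A|)\,\E[Z_A]=\E[f(Z)]. \qedhere \]
\end{proof}

\section{Covariance estimates - Proof of Theorem \ref{expo}}\label{covariance}

No minimisation is needed if the test function is written as a likelihood ratio. This is a known device; for independent Bernoulli variables see Mulzer \cite{Mulzer}, Section 3.4.

\begin{proof}[Proof of Theorem \ref{expo}]
From $1=\sum_A\E[Z_A]\leq(\gamma+\delta)^n$ we get $\delta\geq1-\gamma>1-q$. Therefore $0<(1-q)/\delta<1<q/\gamma$, and the function
\[ f(s)=\left(\frac{q}{\gamma}\right)^{s}\left(\frac{1-q}{\delta}\right)^{n-s} \]
belongs to $\mathcal{F}$. By hypothesis,
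\[ \E[f(Z)]=\sum_A f(|A|)\,\E[Z_A]\leq\sum_A q^{|A|}(1-q)^{n-|A|}=1. \]
Theorem \ref{main} now bounds the tail probability by $1/f(t)$. Substituting $q=t/n$ in $1/f(t)$ gives the first expression in the statement. The second follows from
\[ \frac1n\ln f(t)=q\ln\frac{q}{\gamma}+(1-q)\ln\frac{1-q}{\delta}=D(q\|\gamma)-(1-q)\ln\frac{\delta}{1-\gamma}. \qedhere \]
\end{proof}

\section{Some applications}\label{applications}

Lemma \ref{cornerlemma} does not require $M$ to be expanded in terms of the $\zeta_A$, so in applications one can bypass $Z$ altogether. Let $X=(X_1,\ldots,X_n)$ be a random point of $[0,1]^n$ and let $S=\sum_i X_i$. If $f$ and $M$ satisfy the hypotheses of the lemma, and $f$ is also non-negative and increasing, then for $t\in[0,n]$ we have
\begin{equation}\label{direct}
f(t)\,\PP[S\geq t]\leq\E[f(S)]\leq\E[M(X)].
\end{equation}
We illustrate this on three known results. The first was proved by Impagliazzo and Kabanets \cite{IK} up to a constant factor. The form given here, with constant $1$, can be found in Mulzer and Shenkman \cite{MS}.

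\begin{prop}\label{ik}
Let $X_1,\ldots,X_n$ be $[0,1]$-valued random variables, and let $\gamma\in(0,1)$ satisfy $\E\left[\prod_{i\in A}X_i\right]\leq\gamma^{|A|}$ for every $A\subseteq[n]$. If $n\gamma<t<n$, then
\[ \PP[S\geq t]\leq e^{-nD(t/n\|\gamma)}. \]
\end{prop}

\begin{proof}
Put $q=t/n$, $a=q/\gamma$ and $b=(1-q)/(1-\gamma)$, so that $a>b>0$. Take
\[ f(s)=a^sb^{n-s}\qquad\text{and}\qquad M(x)=\prod_{i=1}^n\big(b+(a-b)x_i\big). \]
At a corner with $j$ ones, $M$ equals $f(j)$. The polynomial $M$ has non-negative coefficients, so $\E[M(X)]\leq(b+(a-b)\gamma)^n=1$. Since $f(t)=e^{nD(q\|\gamma)}$, the claim follows from \eqref{direct}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hoeff}]
Use the same $f$ and $M$, with $\gamma=p$. Independence and the inequality of arithmetic and geometric means give
\[ \E[M(X)]=\prod_{i=1}^n\big(b+(a-b)\E[X_i]\big)\leq\big(b+(a-b)p\big)^n=1, \]
and \eqref{direct} applies as before.
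\end{proof}

The last bound goes back to Schmidt, Siegel and Srinivasan \cite{SSS}. For indicators it is the inequality of Linial and Luria \cite{LL}, which is derived in \cite{PR} with the test function used below.

\begin{prop}
Let $X_1,\ldots,X_n$ be $[0,1]$-valued random variables and let $1\leq k\leq m\leq n$ be integers. Then
\[ \PP[S\geq m]\leq\binom{m}{k}^{-1}\sum_{|A|=k}\E\left[\prod_{i\in A}X_i\right]. \]
\end{prop}

\begin{proof}
Set $f(j)=\binom{j}{k}$ for $j=0,\ldots,n$ and interpolate linearly. The slope on $[j,j+1]$ is $\binom{j}{k-1}$, which is non-negative and non-decreasing in $j$, so $f$ is increasing and convex. The polynomial $M(x)=\sum_{|A|=k}\prod_{i\in A}x_i$ equals $\binom{j}{k}$ at a corner with $j$ ones. Now apply \eqref{direct} with $t=m$.
\end{proof}

\end{document}
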